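# A Short Proof of the Consistency–Robustness Trade-off for Facility Location under $L_p$-Norm Social Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit strategyproof (SP) location of one facility on the line, given a prediction of the optimal location. For the $L_p$-norm social cost with $p\in(1,\infty)$, Chan, Lin, and Wang (NeurIPS 2026) determined the optimal trade-off between *consistency* and *robustness* for deterministic mechanisms. Their analysis transforms an arbitrary profile, in several stages, into a worst case with two clusters. We prove the same upper bounds without moving any agent: we write one inequality per agent and add them. Both guarantees follow by counting the agents on one side of the facility. The main tool is Hölder's inequality for two terms, and its equality case gives the matching lower bound. The proof is self-contained, removes an integrality assumption on the mechanism's parameter, and also applies to trees.

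## 1 Introduction

Facility location is a basic model of mechanism design without money [8, 9]. Agents report points on a line, a planner places a facility, and each agent pays its distance to the facility. The planner wants truthful reports and a small $L_p$-norm of these distances. Feigenbaum, Sethuraman, and Ye [4] proved that the median has approximation ratio $2^{1-1/p}$, which is the best possible for deterministic SP mechanisms.

**Learning-Augmented Mechanism Design for Facility Location.** In the framework of Agrawal et al. [1] and Xu and Lu [11], the planner also receives a prediction of the optimal location. Consistency is the approximation ratio under a correct prediction, and robustness is the ratio under an arbitrary one. Chan, Lin, and Wang [2] analyzed the median of the $n$ reports together with $tn$ copies of the prediction, where $t\in[0,1)$. They proved that it is $A_p(t)$-consistent and $B_p(t)$-robust, where

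$$A_p(t)=\left(1+\left(\frac{1-t}{1+t}\right)^{\frac1{p-1}}\right)^{\frac{p-1}{p}},\qquad B_p(t)=\left(1+\left(\frac{1+t}{1-t}\right)^{\frac1{p-1}}\right)^{\frac{p-1}{p}},$$

and that this trade-off is optimal. To our knowledge, theirs is the only previous proof.

### 1.1 Our Contributions

We give a simpler proof of both halves of this result (Theorems 1 and 2 of [2]).

**Upper Bound: One Inequality per Agent.** The proof in [2] uses four lemmas. Two of them merge agents into clusters, and a third optimizes over a two-cluster profile. The fourth, needed for consistency, differentiates the ratio as an agent moves and uses the envelope theorem to follow the moving optimum. We replace all four with Lemma 1, which compares two facility locations on a fixed profile. Its proof is a single summation and does not use the optimality of either location. Consistency and robustness correspond to two values of its parameter.

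**Lower Bound: The Equality Case.** We keep the instances of [2], which extend the two-agent arguments of [9, 4], so the simplification here is smaller. Their ratios come directly from the equality case of Hölder's inequality. We also dispense with unanimity and with the step that confines the output to the interval between the clusters.

As by-products, $tn$ need not be an integer, and the trade-off carries over to tree metrics, a direction left open in [2].

### 1.2 Additional Related Work

**$L_p$-Norm Social Costs.** The closest argument to ours is the prediction-free analysis of Feigenbaum et al. [4]. They pair agents on opposite sides of the median and use $a^p+b^p\le(a+b)^p\le2^{p-1}(a^p+b^p)$ within each pair. Pairing also appears in [3, 7]. Lemma 1 is a weighted version of their argument, in which a weight in the second inequality replaces the pairing and allows the two sides to differ in size. For $p=2$, the lemma amounts to Cantelli's classical bound on the distance between a quantile and the mean.

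**Higher Dimensions and Trees.** The mechanism of [2] is the one-dimensional case of the coordinatewise median with predictions of [1]. The strategy of bounding each agent's contribution according to its side of the median, and then summing, appears in Gravin and Jia [6]. They treat the total cost in $\mathbb R^d$, with and without predictions, and Hastings [7] extends their method to $L_p$-norm costs without predictions. Median rules on trees are classical [10], and Feldman and Wilf [5] analyzed the tree median for $p=2$.

## 2 Preliminaries

Fix $p\in(1,\infty)$. The agents $N=\{1,\dots,n\}$ have a location profile $\mathbf x\in\mathbb R^n$, which need not be sorted. With $d(x,y)=|x-y|$, the social cost of a location $y$ is

$$\mathrm{SC}_p(\mathbf x,y)=\Big(\sum_{i\in N}d(x_i,y)^p\Big)^{1/p}.$$

We write $y^*$ for its minimizer and $\mathrm{OPT}_p(\mathbf x)$ for its minimum.

A deterministic mechanism $f$ assigns a location $f(\mathbf x,\pi)$ to every profile, of any size, and every prediction $\pi\in\mathbb R$. It is *group strategyproof* (GSP) if, for every $\mathbf x$ and $\pi$, no nonempty coalition can change its reports so that the facility moves strictly closer to each member. It is SP if this holds for single agents. It is *$\beta$-robust* if $\mathrm{SC}_p(\mathbf x,f(\mathbf x,\pi))\le\beta\,\mathrm{OPT}_p(\mathbf x)$ for all $n$, $\mathbf x$, and $\pi$. It is *$\alpha$-consistent* if the same bound holds with factor $\alpha$ whenever $\pi=y^*$.

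For $\rho>0$, define

$$\Phi(\rho)=\Big(1+\rho^{\frac1{p-1}}\Big)^{\frac{p-1}{p}}.$$

This function is continuous, strictly increasing, and greater than $1$. We have $A_p(t)=\Phi(\frac{1-t}{1+t})$ and $B_p(t)=\Phi(\frac{1+t}{1-t})$.

Since $\Phi(\rho)$ is the $\frac p{p-1}$-norm of $(1,\rho^{1/p})$, Hölder's inequality for this vector and $(a,\,b/\rho^{1/p})$ gives

$$(a+b)^p\le\Phi(\rho)^p\Big(a^p+\frac{b^p}{\rho}\Big)\qquad\text{for all }a,b\ge0.\tag{1}$$

Equality holds when $b=\rho^{1/(p-1)}a$, as both sides then equal $(1+\rho^{1/(p-1)})^pa^p$.

## 3 Deterministic Mechanisms

Sections 3.1 and 3.2 contain the complete proof of the trade-off. Section 3.3 is an extension that they do not use.

### 3.1 Upper Bound

**Mechanism 1.** *Fix $t\in[0,1)$. Put weight $1$ on each report and weight $tn$ on $\pi$. Let $w(I)$ be the weight in a set $I$, and let $W=(1+t)n$ be the total weight. Return the smallest $y$ with $w((-\infty,y])\ge W/2$.*

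When $tn$ is an integer, this is the left median of the reports and $tn$ copies of $\pi$, exactly as in [2]. By definition, the output satisfies

$$w((-\infty,y])\ge W/2\qquad\text{and}\qquad w([y,\infty))>W/2.\tag{2}$$

**Theorem 1.** *For every $t\in[0,1)$, Mechanism 1 is GSP, $A_p(t)$-consistent, and $B_p(t)$-robust.*

The idea is that moving the facility a distance $\delta$ adds at least $\delta^p$ to the $p$-th power of the cost of every agent left behind. Shared among the other agents, this surplus supplies the term $b^p/\rho$ in (1).

**Lemma 1.** *Let $y<z$, $L=\{i:x_i\le y\}$, and $R=N\setminus L$. If $|R|\le\rho|L|$ for some $\rho>0$, then*

$$\mathrm{SC}_p(\mathbf x,y)\le\Phi(\rho)\,\mathrm{SC}_p(\mathbf x,z).$$

*The same holds for $y>z$ with $L=\{i:x_i\ge y\}$.*

*Proof.* Let $\delta=d(y,z)$. For $i\in L$ we have $d(x_i,z)=d(x_i,y)+\delta$, so

$$d(x_i,z)^p\ \ge\ d(x_i,y)^p+\delta^p.$$

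For $i\in R$ we have $d(x_i,y)\le d(x_i,z)+\delta$, so (1) gives

$$d(x_i,z)^p\ \ge\ \frac{d(x_i,y)^p}{\Phi(\rho)^p}-\frac{\delta^p}{\rho}.$$

Summing over all agents and using $\Phi(\rho)\ge1$, we obtain

$$\mathrm{SC}_p(\mathbf x,z)^p\ \ge\ \frac{\mathrm{SC}_p(\mathbf x,y)^p}{\Phi(\rho)^p}+\Big(|L|-\frac{|R|}{\rho}\Big)\delta^p.$$

The last term is nonnegative. □

*Proof of Theorem 1.* Let $y$ be the output. For the two ratios we may assume $y\ne y^*$. Define $L$ and $R$ as in Lemma 1 with $z=y^*$. Thus $L$ consists of the agents in the closed half-line $H$ that starts at $y$ and points away from $y^*$. By (2), $w(H)\ge\frac{1+t}2n$.

**Robustness Analysis.** The prediction contributes at most $tn$ to $w(H)$. Hence $|L|\ge\frac{1-t}2n$ and $|R|\le\frac{1+t}2n$. Lemma 1 with $\rho=\frac{1+t}{1-t}$ gives the ratio $B_p(t)$.

**Consistency Analysis.** If $\pi=y^*$, the prediction lies outside $H$. Hence $|L|\ge\frac{1+t}2n$ and $|R|\le\frac{1-t}2n$. Lemma 1 with $\rho=\frac{1-t}{1+t}$ gives the ratio $A_p(t)$.

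**Group Strategyproofness.** This is the standard argument for medians [8]. Suppose a coalition moves the output to $y'$ and all its members gain. If $y'>y$, every member is located strictly to the right of $y$. The deviation then removes no weight from $(-\infty,y]$, so (2) forces $y'\le y$. If $y'<y$, the deviation likewise removes no weight from $[y,\infty)$, so (2) forces $y'\ge y$. Both cases are contradictory. □

### 3.2 Lower Bound

**Theorem 2.** *Let $t\in[0,1)$. If a deterministic SP mechanism $f$ is $A_p(t)$-consistent and $\beta$-robust, then $\beta\ge B_p(t)$.*

*Proof.* First consider any profile $\mathbf x$ with $k\ge1$ agents at a point $u$ and $m\ge1$ agents at a point $v\ne u$. Choose $z$ between $u$ and $v$ so that $a=d(v,z)$ and $b=d(u,z)$ give equality in (1) for $\rho=m/k$. Multiplying that equality by $m$ gives $m(a+b)^p=\Phi(m/k)^p(ma^p+kb^p)$. Therefore

$$\mathrm{SC}_p(\mathbf x,u)=\Phi(m/k)\,\mathrm{SC}_p(\mathbf x,z)\ \ge\ \Phi(m/k)\,\mathrm{OPT}_p(\mathbf x)>0.\tag{3}$$

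Now take such a profile with $k/m<\frac{1+t}{1-t}$. Let $\pi$ be its optimal location and let $y=f(\mathbf x,\pi)$. Since $\Phi(m/k)>A_p(t)$, consistency and (3) imply $y\ne u$.

With $\pi$ fixed, relocate the $m$ agents from $v$ to $y$ in turn. The output stays at $y$ after each step, since otherwise the agent just relocated could obtain cost zero by reporting $v$. In the final profile, the facility is at a cluster of $m$ agents and the other $k$ agents are at $u\neq y$. Applying (3) with the roles of the clusters exchanged gives $\beta\ge\Phi(k/m)$. Letting $k/m$ increase to $\frac{1+t}{1-t}$ yields $\beta\ge B_p(t)$. □

### 3.3 Tree Metrics

Let $T$ be a finite rooted tree with at least one edge, where edges are segments of positive length and $d$ is path length. The agents, the prediction, and the facility may lie at any point of $T$. Assign weights as in Mechanism 1. Let $T_s$ consist of a point $s$ and all points below it, and call $s$ *heavy* if $w(T_s)>W/2$.

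The root is heavy. The subtrees of any two heavy points intersect, so the heavy points lie on one downward path. There is a lowest one, because any heavy point can be slid down to the first vertex or weighted point without losing weight.

**Mechanism 2.** *Return the lowest heavy point.*

**Proposition 1.** *Theorems 1 and 2 hold on $T$, with Mechanism 2 in place of Mechanism 1.*

*Proof.* Let $y$ be the output. Every component $K$ of $T\setminus\{y\}$ has $w(K)\le W/2$. For $K=T\setminus T_y$, this holds because $y$ is heavy. For $K$ below $y$, it holds because otherwise the points of $K$ close to $y$ would be heavy.

If $y^*\ne y$, let $H$ be the complement of the component containing $y^*$, and let $L$ be the set of agents in $H$. Then $d(x_i,y^*)=d(x_i,y)+d(y,y^*)$ for $i\in L$, which is all that the proof of Lemma 1 requires of $L$. Since $w(H)\ge W/2$ and $y^*\notin H$, the robustness and consistency analyses apply unchanged.

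Suppose a coalition gains by moving the output to a point $y'$ in a component $K$. All its members are located in $K$, so the deviation does not increase $w(K)$. If $K$ is below $y$, then $T_{y'}\subseteq K$, so $y'$ is not heavy. Otherwise $y$ remains heavy, so the new output lies in $T_y=T\setminus K$. Both cases are contradictory.

Finally, the proof of Theorem 2 applies as written, with $z$ on the path from $u$ to $v$. □

## 4 Conclusions

The optimal deterministic trade-off of Chan, Lin, and Wang [2] follows from Hölder's inequality for two terms. Summing over the agents gives both upper bounds, and the equality case gives the lower bound, on the line and on trees. The argument does not address the gap in [2] between the upper and lower bounds for randomized mechanisms.
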